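# Lower bounds for the residual eigenvalue algorithm with arbitrary positive steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual algorithm of Bello, La Cruz and Raydan for positive definite pencils $(A,B)$ takes positive steplengths that pass a sufficient decrease test with summable tolerances. We prove that no choice of such steplengths improves the worst-case order $\varepsilon^{-2}$ of the number of iterations needed to reach a residual $\varepsilon$. For each small $\varepsilon$, one well-conditioned tridiagonal pencil defeats all choices, including those made with full knowledge of the problem. For $B=I$ we obtain two further results, in which the steplengths and tolerances may depend on the problem while the sum of the tolerances has a fixed bound. From a random start in dimension $n\ge\varepsilon^{-4}$, the optimal worst-case order is $\min\{\varepsilon^{-2},(\log n)^{3/4}\varepsilon^{-1/2}\}$. If negative steplengths are also allowed, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ iterations suffice from every unit starting vector.

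**Key words:** Generalized eigenvalues; Residual methods; Nonmonotone line search; Complexity lower bounds; Negative steplengths.

## 1 Introduction

This work concerns the cost of finding an approximate solution of

$$Ax=\mu Bx,\tag{1}$$

where $A$ and $B$ are symmetric positive definite matrices of order $n$. For $x\ne0$, and with the Euclidean norm, put

$$r(x)=\frac{x^TAx}{x^TBx},\qquad F(x)=Ax-r(x)Bx,\qquad \rho(x)=\frac{\|F(x)\|}{\|x\|}.$$

The `saeig` method of Bello, La Cruz and Raydan [3] iterates

$$x_{k+1}=x_k-t_kF(x_k)\tag{2}$$

until $\rho(x_k)\le\varepsilon$. It finds $t_k$ by backtracking from a Barzilai–Borwein coefficient [2] until

$$r(x_{k+1})\le r(x_k)+\eta_k-\gamma\|x_{k+1}-x_k\|^2,\qquad\text{where }\sum_k\eta_k\le\eta.\tag{3}$$

Its predecessors SANE [11] and DF-SANE [10] use steplengths of both signs. Since $-F$ is a descent direction for $r$, `saeig` keeps only $t_k>0$. The analysis in [3] gives $\nabla r(x_k)\to0$, without a rate.

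A standard argument (see, e.g., [6]) yields the bound $O(\varepsilon^{-2})$, and there are reasons to expect better from well-chosen steplengths. For $B=I$, iteration (2) applies a polynomial filter to $x_0$, and Kuczyński [8] showed that the best filters need degree of order $\varepsilon^{-1}$ in the worst case. Moreover, Liu, Zeng and Zhang [12] reach $\tilde O(\varepsilon^{-7/4})$ by steplength selection alone on functions with Lipschitz gradient and Hessian.

The lower bounds known to us do not exclude such an improvement. The $\varepsilon^{-2}$ examples of [5] are built around the steps of a given method, and those of [4] have no uniform bound on the third derivative. The bounds of [7, 13] concern schedules fixed before a convex objective is chosen.

We show that under (3), with $\gamma$ and $\eta$ fixed, positive steplengths cannot improve the order $\varepsilon^{-2}$ (Theorem 2.1). The pencil is chosen before the steplengths, and its dimension is of order $\varepsilon^{-2}$. The proof rests on the inequality

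$$\|x_k\|\,\|F(x_k)\|\ge\|x_0\|\,\|F(x_0)\|,\qquad k\le n-2,$$

which we establish for a shifted and scaled Jacobi matrix of the Hermite polynomials, $x_0=e_1$, and arbitrary positive steplengths. The residual can therefore decrease only if the iterates grow, and (3) keeps them bounded.

For $B=I$ we then determine the optimal order from a random start (Theorem 3.1), and show that restoring the direction $+F$ gives Kuczyński's order up to logarithms (Theorem 3.2). A benefit of negative steplengths was found earlier, for min-max problems, by Shugart and Altschuler [14]. The upper bounds in these two theorems use problem-dependent steplengths and tolerances. All results assume exact arithmetic and refer to the stopping test of [3], which accepts an approximation to any eigenpair.

## 2 General Algorithm and Complexity Analysis

Throughout, the eigenvalues of $A$ and of $B$ lie in $[1,2]$, so $r$ takes values in $[1/2,2]$. We fix $\gamma\in(0,1)$ and $\eta>0$, and write

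$$r_k=r(x_k),\qquad\rho_k=\rho(x_k),\qquad G=1+\frac{2+\eta}{\gamma}.$$

**Algorithm 1** (residual method with free steplengths).

**Step 0.** Given a unit vector $x_0$ and $\varepsilon>0$, choose positive tolerances $\eta_k$ with sum at most $\eta$. Set $k:=0$.

**Step 1.** If $\rho_k\le\varepsilon$, stop.

**Step 2.** Choose any $t_k>0$ for which the vector (2) satisfies (3).

**Step 3.** Set $k:=k+1$ and return to Step 1.

Let $N_+$ be the least number of iterations after which Algorithm 1 can stop on given data $(A,B,x_0,\varepsilon)$, over all choices of $\{\eta_k\}$ and $\{t_k\}$. Define $N_\pm$ in the same way, with any $t_k\neq0$ allowed in Step 2.

**Remark 2.1.**

(i) `saeig` is the instance that starts from a trial steplength in $[\alpha_{min},\alpha_{max}]$ and reduces it by factors in $[\sigma_{min},\sigma_{max}]\subset(0,1)$.

(ii) Since $x^TF(x)=0$,

$$\|x_{k+1}\|^2=\|x_k\|^2+\|x_{k+1}-x_k\|^2=(1+t_k^2\rho_k^2)\|x_k\|^2.\tag{4}$$

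(iii) By (4), a finite sequence of steps (2) from a unit vector satisfies (3), for suitable positive $\eta_k$, whenever

$$\sum_k\max\{r_{k+1}-r_k,0\}+\exp\Big(\sum_kt_k^2\rho_k^2\Big)-1<\eta.\tag{5}$$

We first bound the iterates and record the standard upper estimate.

**Proposition 2.1.** *The iterates of Algorithm 1 satisfy $1\le\|x_k\|^2\le G$. The `saeig` method stops after at most $G/(t_*\varepsilon)^2$ iterations, where $t_*=\min\{\alpha_{min},\sigma_{min}/(4\gamma G)\}$.*

*Proof.* Summing (3) gives $\sum_k\|x_{k+1}-x_k\|^2\le G-1$, and the first claim follows from (4). For $F=F(x)$,

$$r(x-tF)-r(x)=\frac{-2t\|F\|^2+t^2F^T(A-r(x)B)F}{(x-tF)^TB(x-tF)}.\tag{6}$$

Let $x=x_k$ and $0<t\le1/(4\gamma G)\le1/8$. Since $\|A-r(x)B\|\le3$, the numerator is at most $-t\|F\|^2$ and the denominator is at most $4G$. Hence $t$ passes (3), and backtracking returns $t_k\ge t_*$. Each iteration thus contributes at least $t_*^2\varepsilon^2$ to the sum above. □

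For $R\ge0$, let $\nu_R$ be the probability measure on $\mathbb R$ with density proportional to $e^{-V}$, where

$$V(\lambda)=\tfrac12\operatorname{dist}(\lambda,[-R,R])^2.$$

Then $V''\le1$ almost everywhere, and $\nu_0$ is the standard Gaussian measure. The next proposition is the main step. Its proof follows the mass to the left of all zeros of the filter, and bounds its variance by the classical Cramér–Rao argument.

**Proposition 2.2.** *Let $\tau_0,\tau_1,\dots$ be positive numbers. Define*

$$p_0=1,\qquad p_{k+1}(\lambda)=\big(1-\tau_k(\lambda-\bar\lambda_k)\big)p_k(\lambda),\qquad Q_k=\int p_k^2\,d\nu_R,$$

*where $\bar\lambda_k$ and $\sigma_k$ denote the mean and standard deviation of $p_k^2\,d\nu_R/Q_k$. Then $Q_k\sigma_k\ge1$ for every $k$.*

*Proof.* The zeros of $p_k$ are $z_j=\bar\lambda_j+1/\tau_j$, $j<k$. Let $b_k$ be the smallest, with $b_0=\infty$. Let $h_k$ equal the density of $p_k^2\,d\nu_R$ on $(-\infty,b_k)$, and zero elsewhere. Put $M_k=\int h_k\le Q_k$. Write $E_k$ and $\operatorname{Var}_k$ for expectation and variance under $h_k/M_k$, and set

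$$\kappa_k(\lambda)=1+2\sum_{j<k}(z_j-\lambda)^{-2},\qquad K_k=E_k\kappa_k.$$

The function $\kappa_k$ is nondecreasing on $(-\infty,b_k)$. The number $K_k$ is finite because, for $k\ge1$, $h_k$ vanishes at least quadratically at $b_k$.

Let $f=(\log h_k)'$, so that $-f'\le\kappa_k$. Both $h_k$ and $h_k'$ vanish at the ends of $(-\infty,b_k)$. Integration by parts gives $E_kf=0$ and $E_kf^2=-E_kf'\le K_k$. It also gives $E_kg'=-E_k(gf)$ for every Lipschitz function $g$. By the Cauchy–Schwarz inequality,

$$(E_kg')^2\le K_k\operatorname{Var}_k g.\tag{7}$$

We claim that $K_k\le M_k^2$. This holds for $k=0$, where both sides equal $1$. For the inductive step, take

$$g(\lambda)=\max\{0,\,1-\tau_k(\lambda-\bar\lambda_k)\}=\tau_k\max\{0,z_k-\lambda\}.$$

Then $h_{k+1}=g^2h_k$. Put $u=E_kg^2=M_{k+1}/M_k$ and $P=E_k\mathbf 1_{\{\lambda<z_k\}}$.

Restricting a measure to a left half-line cannot raise its mean, so $E_k\lambda\le\bar\lambda_k$. Since $\tau_k>0$, this gives $E_kg\ge1$. The Cauchy–Schwarz inequality and (7) now yield

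$$Pu\ge(E_kg)^2\ge1,\qquad \tau_k^2P^2\le K_k(u-1).$$

Since $g^2$ is nonincreasing and $\kappa_k$ is nondecreasing, Chebyshev's integral inequality gives $E_k(g^2\kappa_k)\le uK_k$. Therefore

$$K_{k+1}=\frac{E_k(g^2\kappa_k)+2\tau_k^2P}{u}\le K_k+\frac{2\tau_k^2P^2}{Pu}\le(2u-1)K_k\le u^2K_k,$$

which proves the claim.

Finally, (7) with $g(\lambda)=\lambda$ gives $\operatorname{Var}_k\lambda\ge1/K_k$. Hence

$$Q_k\sigma_k^2\ge\int(\lambda-\bar\lambda_k)^2h_k\,d\lambda\ge\frac{M_k}{K_k}\ge\frac1{M_k}\ge\frac1{Q_k}.\qquad\square$$

For $n\ge2$, let $J$ be the symmetric tridiagonal matrix of order $n$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Put $\beta=1/(4\sqrt{n-1})$, so that $\|\beta J\|\le1/2$. We consider the pencils

$$\text{(a)}\quad A=\tfrac32I+\beta J,\ \ B=I;\qquad\qquad\text{(b)}\quad A=I,\ \ B=\tfrac32I-\beta J.$$

**Theorem 2.1.** *Let $x_0=e_1$, and apply (2) with arbitrary positive steplengths. For $0\le k\le n-2$,*

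$$\|x_k\|\,\|F(x_k)\|\ge\beta\ \text{ in case (a)},\qquad\|x_k\|\,\|F(x_k)\|\ge\beta/2\ \text{ in case (b)}.\tag{8}$$

*Consequently, if $\varepsilon<1/(8G)$ and $n=\lceil(8G\varepsilon)^{-2}\rceil$, then in both cases*

$$N_+\ge(8G\varepsilon)^{-2}-1.$$

*Proof.* The orthonormal polynomials $H_j$ of $\nu_0$ satisfy $\lambda H_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$. Thus $H_j(J)e_1=e_{j+1}$ for $j<n$. It follows that $q\mapsto q(J)e_1$ is an isometry from the polynomials of degree less than $n$, with the norm of $L^2(\nu_0)$, onto $\mathbb R^n$.

In both cases

$$F(x)=\beta\,\omega(x)\Big(J-\frac{x^TJx}{x^Tx}I\Big)x,$$

with $\omega=1$ in (a) and $\omega=r\ge1/2$ in (b). By induction, $x_k=p_k(J)e_1$ for $k\le n-2$, where $p_k$ is given by Proposition 2.2 with $R=0$ and $\tau_k=\beta\omega(x_k)t_k$. The isometry gives $\|x_k\|\|F(x_k)\|=\beta\omega(x_k)Q_k\sigma_k$, and (8) follows.

For Algorithm 1, Proposition 2.1 then gives $\rho_k\ge1/(8G\sqrt{n-1})>\varepsilon$ for all $k\le n-2$. Hence $N_+\ge n-1$. □

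**Remark 2.2.**

(i) In case (b), the exact preconditioner $M=A$ is the identity. The bound therefore covers the preconditioned method of [3] with this choice.

(ii) Only the tolerances already used enter the proof. Taking $n=N+2$, a guarantee $\min_{k\le N}\rho_k=O(1/N)$ with positive steplengths requires $\eta_0+\dots+\eta_{N-1}=\Omega(\sqrt N)$.

(iii) The parameters of [3] are $\gamma=10^{-4}$ and, in case (a), $\eta=10^6\beta^2$. For $n=6\cdot10^6$ we get $\rho_k\ge\beta/G>5\cdot10^{-9}$, a tolerance used in [3], for all $k\le n-2$.

(iv) Case (a) also exhibits the order $\varepsilon^{-1}$ known from [8] for arbitrary filters. If $\deg q\le n-2$ and $c\in\mathbb R$, then
$$\int q^2d\nu_0=\int(\lambda-c)q\,(\lambda q-2q')\,d\nu_0,\qquad\|\lambda q-2q'\|_{L^2(\nu_0)}\le2\sqrt{n-1}\,\|q\|_{L^2(\nu_0)}.$$
Thus $\rho(q(J)e_1)\ge1/(8(n-1))$ for $q\ne0$. For $\varepsilon<1/8$ and $n=\lceil1/(8\varepsilon)\rceil$, this gives $N_\pm\ge1/(8\varepsilon)-1$.

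## 3 Random Starts and Negative Steplengths

### 3.1 Control of long steps

In this section $B=I$ and $\varepsilon\le1/4$. Let $\pi_k$ be the spectral measure of $A$ at $x_k/\|x_k\|$. It has mean $r_k$ and variance $\rho_k^2$. A step can be written as

$$x_{k+1}=t_k(z_kI-A)x_k,\qquad t_k=\frac1{z_k-r_k}.$$

We specify steps through their *roots* $z_k$, and always cut a sequence at the first iterate with $\rho_k\le\varepsilon$. We write $T_d$ for the Chebyshev polynomial of degree $d$.

**Proposition 3.1.** *Let $\Lambda$ be an interval of length $W\ge\varepsilon$, and let $0<\delta\le1/2$. Consider consecutive steps (2) of one sign, with $\rho_k>\varepsilon$ and $|t_k|\le\delta/W$. Suppose that all the iterates involved, including the last, satisfy $r_k\in\Lambda$ and $\pi_k(\mathbb R\setminus\Lambda)\le\varepsilon^4$. Then, over these steps,*

$$\frac{r_k-r_{k+1}}{t_k}\ge\frac{\rho_k^2}2,\qquad\sum|t_k|\rho_k^2\le2W,\qquad\sum t_k^2\rho_k^2\le2\delta.$$

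*Proof.* The third central moment $\chi_k$ of $\pi_k$ satisfies $|\chi_k|\le W\rho_k^2+\varepsilon^4\le2W\rho_k^2$. Also $\rho_k^2\le W^2+\varepsilon^4\le2W^2$. By (6),

$$\frac{r_k-r_{k+1}}{t_k}=\frac{2\rho_k^2-t_k\chi_k}{1+t_k^2\rho_k^2}\ge\frac{\rho_k^2}{2}.$$

Thus $r_k$ moves monotonically within $\Lambda$, and summation gives the other two bounds. □

### 3.2 Random starts

Let $x_0=g/\|g\|$, where the entries of $g$ are independent and are either all standard normal or, as in [3], all uniform on $[0,1]$. The steplengths and tolerances may be chosen after $x_0$ is drawn. The upper bound below combines Chebyshev steplengths [15] with the overlap argument familiar from randomized eigenvalue estimation [9].

**Theorem 3.1.** *There are $c_1,c_2,\varepsilon_0>0$, depending only on $\gamma$ and $\eta$, with the following property. Let $B=I$, $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-4}$, and*

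$$\Phi=\min\{\varepsilon^{-2},\ (\log n)^{3/4}\varepsilon^{-1/2}\}.$$

*(i) For every $A$ of order $n$ with spectrum in $[1,2]$, $N_+\le c_2\Phi$ with probability at least $0.99$.*

*(ii) For some diagonal $A$ of this kind, $N_+\ge c_1\Phi$ with probability at least $0.99$.*

*Proof of (i).* Let $v$ be a unit eigenvector for the smallest eigenvalue $\mu_1$. The density of $v^Tg$ is at most $\sqrt2$. In the uniform case this is Ball's theorem [1] that every hyperplane section of the unit cube has volume at most $\sqrt2$. Also $E\|g\|^2\le n$. Hence, for small $\varepsilon_0$, with probability at least $0.99$,

$$\pi_0(\{\mu_1\})\ge e^{-L},\qquad L=2\log n\ge\max\{4,\log(1/\varepsilon)\}.$$

If $\varepsilon\sqrt L\ge1$, Proposition 2.1 suffices. Otherwise choose the integer $q$ with $2^{-q}\le\varepsilon\sqrt L<2^{1-q}$, and fix $a\ge4$ with $e^{14/a}-1<\eta$.

For $b>0$, put $d=\lceil b^{-1/2}\rceil$ and

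$$C_b(u)=\frac{T_d(1+2b-2u)}{T_d(1+2b)}=\prod_{j=1}^d\Big(1-\frac u{\zeta_j}\Big),\qquad\zeta_1>\dots>\zeta_d>b.$$

We have $T_d(1+2b)\ge1+2bd^2\ge3$, and $C_b$ is positive and convex on $[0,b]$. Therefore

$$|C_b(u)|\le1-\tfrac23\min\{u/b,1\}\ \text{ on }[0,1],\qquad\sum_j\frac1{\zeta_j}=-C_b'(0)\ge\frac2{3b}.\tag{9}$$

For fixed $u\in[0,1]$, the factors of modulus at most $1$ come first. So all initial partial products also have modulus at most $1$.

For $i=0,\dots,q$, put

$$W_i=2^{-i}\ge\varepsilon,\qquad a_i=a\,2^{(q-i)/2},\qquad b_i=a_iW_i.$$

Stage $i$ repeats $\lceil15La_i\rceil$ times the cycle of roots $\mu_1+\zeta_1,\dots,\mu_1+\zeta_d$ belonging to $b_i$. Every iterate is then proportional to $p(A-\mu_1I)x_0$, with $p(0)=1$ and $|p|\le1$ on $[0,1]$. By (9), from the end of stage $i$ onward, $p^2\le e^{-5L}$ on $[W_i/4,1]$.

Consequently, during stage $i\ge1$, the spectral mass above $\mu_1+W_i/2$ is at most $e^{-4L}\le\varepsilon^4$, and $r_k\le\mu_1+W_i$. For $i=0$, the interval $[\mu_1,\mu_1+W_0]$ contains the whole spectrum. In every stage, the step with root $\mu_1+\zeta_j$ thus satisfies

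$$1/\zeta_j\le t_k\le2/(a_iW_i).$$

Proposition 3.1 applies with $\Lambda=[\mu_1,\mu_1+W_i]$. It shows that $r_k$ decreases and that $\sum t_k^2\rho_k^2\le\sum_i4/a_i\le14/a$. Hence (5) holds.

If stage $q$ were completed, (9) would give $\sum t_k\ge10L/W_q$ over that stage. Proposition 3.1 would then give $10L\varepsilon^2\le2W_q^2\le2L\varepsilon^2$, which is impossible. So the method stops, after at most

$$\sum_{i=0}^q16La_i(1+b_i^{-1/2})=O(aL2^{q/2})=O(aL^{3/4}\varepsilon^{-1/2})$$

iterations.

*Proof of (ii).* Put

$$R=\frac1{5G^2\varepsilon},\qquad y=\min\{R,\sqrt{\log n}\},\qquad m=\big\lfloor y^{3/2}\sqrt R/12\big\rfloor.$$

For small $\varepsilon_0$ we have $y\ge2$ and $m-1\ge c_1\Phi$. Let $\theta_i$ and $\omega_i$ be the nodes and weights of the $m$-point Gauss rule for $\nu_R$, which is exact up to degree $2m-1$. We first show that

$$|\theta_i|\le R+y,\qquad\omega_i\ge e^{-y^2/2}/m^2.\tag{10}$$

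Expansion in Legendre polynomials gives, for $\deg q<m$ and $S>0$,

$$\max_{[-S,S]}q^2\le\frac{m^2}{2S}\int_{-S}^Sq^2\,d\lambda.\tag{11}$$

Let $q$ be the $i$th Lagrange polynomial, scaled so that $\int_{-R}^Rq^2d\lambda=1$. By (11) and the extremal growth property of Chebyshev polynomials, for $u\ge y$,

$$q(R+u)^2\le\frac{m^2}{2R}\,e^{2m\sqrt{2u/R}}\le\frac{y^3}{288}\,e^{u^2/4}.$$

It follows that

$$\int(\lambda-R-y)\,q^2e^{-V}d\lambda\le-y+\frac{y^3}{288}\int_y^\infty ue^{-u^2/4}du<0.$$

Exactness gives $\theta_i<R+y$, and symmetry gives $\theta_i>-R-y$. Next, $\omega_i$ is the $\nu_R$-integral of the square of the unscaled Lagrange polynomial. Apply (11) with $S=R+y$, and use $\int e^{-V}=2R+\sqrt{2\pi}\le2S$. This completes the proof of (10).

Choose integers $n_i$ with sum $n$ and $|n_i-n\omega_i|\le1$. Let $D$ be diagonal, with $\theta_i$ repeated $n_i$ times, and set $A=\frac32I+D/(4R)$. Its spectrum lies in $[1,2]$. By (10) and $R\le n^{1/4}$,

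$$\sum_i\frac1{n\omega_i}\le\frac{m^3}{\sqrt n}\le(\log n)^{9/4}n^{-1/8},$$

which tends to zero as $n\to\infty$. Apply Chebyshev's inequality to the sum of the $g_j^2$ in each block, and take a union bound. For small $\varepsilon_0$, with probability at least $0.99$, the spectral weights $\hat\omega_i$ of $x_0$ satisfy

$$|\hat\omega_i/\omega_i-1|\le\xi:=1/(30\sqrt G)\quad\text{for all }i.$$

On this event, consider any run of Algorithm 1 that reaches $x_N$, with $N\le m-2$. Write $x_k=\hat p_k(D)x_0$, where

$$\hat p_0=1,\qquad\hat p_{k+1}=\big(1-\hat\tau_k(\lambda-\hat\lambda_k)\big)\hat p_k,\qquad\hat\tau_k=t_k/(4R).$$

Here $\hat\lambda_k$ is the mean of the nodes under weights proportional to $\hat\omega_i\hat p_k(\theta_i)^2$. Their standard deviation is $\hat\sigma_k=4R\rho_k$. Let $\bar\lambda_k$ and $\sigma_k$ be the same quantities with $\omega_i$ in place of $\hat\omega_i$. By exactness, they are the mean and standard deviation of the normalized measure $\hat p_k^2\,d\nu_R$.

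The ratios of the two normalized systems of weights lie in $[1-3\xi,1+3\xi]$. Hence

$$\sigma_k^2\le1.1\,\hat\sigma_k^2,\qquad|\bar\lambda_k-\hat\lambda_k|\le3\xi\hat\sigma_k.$$

Since $\hat\tau_k\hat\sigma_k=t_k\rho_k\le\sqrt G$, we obtain $\hat\tau_k|\bar\lambda_k-\hat\lambda_k|\le1/10$. Thus $\hat p_k$ is a positive multiple of the polynomial $p_k$ of Proposition 2.2 for the steplengths

$$\tau_k=\frac{\hat\tau_k}{1-\hat\tau_k(\bar\lambda_k-\hat\lambda_k)}>0,$$

and $\tau_k^2\sigma_k^2\le2t_k^2\rho_k^2$. By (4),

$$Q_N=\prod_{k<N}(1+\tau_k^2\sigma_k^2)\le\prod_{k<N}(1+t_k^2\rho_k^2)^2\le G^2.$$

Proposition 2.2 gives $\sigma_N\ge G^{-2}$, so $\rho_N>1/(5RG^2)=\varepsilon$. Therefore $N_+\ge m-1$. □

### 3.3 Negative steplengths

We now show that Theorem 2.1 depends on the sign restriction. The construction inserts one block of negative steps into a shifted power iteration. These steps place the zeros of a narrow filter below the current spectral mass, where they have little effect on $\|x_k\|$. Positive steps then carry the mass into the filter.

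**Theorem 3.2.** *Let $B=I$ and $\varepsilon\le1/4$. For every $A$ with spectrum in $[1,2]$ and every unit vector $x_0$,*

$$N_\pm\le C\varepsilon^{-1}\log^2(1/\varepsilon),$$

*where $C$ depends only on $\eta$.*

*Proof.* Fix an integer $a\ge40$ with $10/a+e^{44/a}-1<\eta$. Put

$$\ell=\log(1/\varepsilon),\quad s=88\ell/\varepsilon,\quad S=\lceil(a+1)s/2\rceil,\quad h=\lceil\log_2(1/\varepsilon)\rceil+1,\quad M=2a(2h+1).$$

Call a step with root $z_*=a+2$ a *power step*. Its steplength lies in $[1/(a+1),1/a]$. By Proposition 3.1 with $\Lambda=[1,2]$, any string of power steps decreases $r$ and has $\sum t_k^2\rho_k^2\le2/a$.

Let $y_j=(z_*I-A)^jx_0$ and $\theta_j=r(y_j)$, and let $\tilde\pi_j$ be the normalized spectral measure of $y_j$. If $\rho(y_j)\le\varepsilon$ for some $j\le2MS$, we are done. Otherwise $\theta_j-\theta_{j+1}\ge\varepsilon^2/(2a+2)$ for these $j$. The adjacent intervals

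$$\Lambda_j=[\theta_{j+S},\theta_{j-S}],\qquad j=S,3S,\dots,(2M-1)S,$$

then have lengths in $[\varepsilon,1]$.

*Concentration.* The moments of $z_*-\lambda$ under $\pi_0$ form a log-convex sequence. Hence

$$(z_*-\theta_i)^2\le\|y_{i+1}\|^2/\|y_i\|^2\le(z_*-\theta_{i+1})^2.$$

Multiplying $S$ consecutive inequalities gives

$$\int\Big(\frac{z_*-\lambda}{z_*-\theta_{j+S}}\Big)^{2S}d\tilde\pi_j\le1,\qquad\int\Big(\frac{z_*-\theta_{j-S}}{z_*-\lambda}\Big)^{2S}d\tilde\pi_j\le1.$$

On $[1,2]$, the derivative of $\log(z_*-\lambda)$ has modulus at least $1/(a+1)$. Therefore

$$\int e^{s\operatorname{dist}(\lambda,\Lambda_j)}\,d\tilde\pi_j\le3.\tag{12}$$

In particular, at least half of the mass of $\tilde\pi_j$ lies within $\varepsilon$ of $\Lambda_j$.

*Two separated intervals.* Divide the intervals, in order of increasing $j$, into groups of $2a$, numbered $-h,\dots,h$. Let $w_i$ be the least length in group $i$, and choose $i$ to maximize $2^{-|i|}w_i$. Since $2^{-h}<\varepsilon\le w_0$, we have $|i|<h$, and so $w_{i\pm1}\le2w_i$.

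Let $\Lambda_j$ and $\Lambda_{j'}$ be shortest intervals of groups $i-1$ and $i+1$, respectively. Then $j<j'$, and $\Lambda_{j'}$ lies below $\Lambda_j$ at a distance $\Delta$ with $2aw_i\le\Delta\le1$. Both lengths are at most $w:=\Delta/a$, and $w\ge\varepsilon$.

*The filter.* Cover $[1,2]$ by at most $5/\varepsilon$ subintervals of length $\varepsilon/4$. One of them has $\tilde\pi_{j'}$-mass at least $\varepsilon/10$ and a center $c$ within $2w$ of $\Lambda_{j'}$. Put $H=\Delta/4\ge10w$ and $m=\lceil10H\ell/\varepsilon\rceil\le11H\ell/\varepsilon$, and define

$$P(\lambda)=T_m\Big(1+\frac{\varepsilon^2/2-2(\lambda-c)^2}{H^2}\Big).$$

All $2m$ zeros of $P$ are real and lie within $H+w$ of $c$. With $v=|\lambda-c|$, we have three estimates.

- If $v\le\varepsilon/8$, the argument of $T_m$ is at least $\cosh(\varepsilon/(2H))$. Thus $P\ge\varepsilon^{-5}/2$.
- If $\varepsilon/2\le v\le H$, then $|P|\le1$.
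- If $v\ge H$, the argument has modulus at most $\cosh(2v/H)$, so $P^2\le e^{sv/2}$. In this range $\operatorname{dist}(\lambda,\Lambda_{j'})\ge v-3w\ge v/2$.

The first estimate gives $\int P^2d\tilde\pi_{j'}\ge\varepsilon^{-9}/40$. The other two and (12) give $\int_{v\ge\varepsilon/2}P^2d\tilde\pi_{j'}\le3$. Hence

$$\rho\big(P(A)y_{j'}\big)^2\le\varepsilon^2/4+120\varepsilon^9\le\varepsilon^2.$$

Take $j$ power steps, then $2m$ steps whose roots are the zeros of $P$, and then $j'-j$ power steps. The last vector is proportional to $P(A)y_{j'}$. The number of steps is at most $2MS+2m=O(a^2\ell^2/\varepsilon)$.

*The line search.* It remains to check that the middle steps are well defined and that (5) holds. Let $\lambda_0=\min\Lambda_j-w$ and $\Lambda=[\lambda_0-5w,\lambda_0+5w]$. Every zero $z$ of $P$ lies below $\Lambda$, at a distance of at least $3\Delta/4-9w\ge\Delta/2$.

An iterate of the middle block is proportional to $\tilde P(A)y_j$, where $\tilde P$ is a product of at most $2m$ factors $(\lambda-z)/(\lambda_0-z)$. Since $\tilde P\ge1$ on $[\lambda_0,\infty)$, we have $\int\tilde P^2d\tilde\pi_j\ge1/2$. For all $\lambda$,

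$$\tilde P(\lambda)^2\le e^{8m|\lambda-\lambda_0|/\Delta}\le e^{s|\lambda-\lambda_0|/4}.$$

If $|\lambda-\lambda_0|\ge4w$, then $\operatorname{dist}(\lambda,\Lambda_j)\ge|\lambda-\lambda_0|/2\ge2w$, and so

$$\tilde P(\lambda)^2\le e^{-sw}\,e^{s\operatorname{dist}(\lambda,\Lambda_j)}.$$

By (12), the iterate has spectral mass at most $6e^{-sw}\le\varepsilon^4$ on this set. Its Rayleigh quotient is thus within $4w+2\varepsilon^4\le5w$ of $\lambda_0$, and lies in $\Lambda$.

The middle steps are therefore well defined and negative, with $|t_k|\le2/\Delta$. Proposition 3.1 applies with $W=10w$ and $\delta=20/a$. Over this block, $r$ rises by at most $10/a$ in total, and $\sum t_k^2\rho_k^2\le40/a$. Adding the two strings of power steps, the left side of (5) is at most $10/a+e^{44/a}-1<\eta$. □

In summary, `saeig` already has the best dimension-independent order available to positive steplengths under (3). For $B=I$, the order available with both signs is $\varepsilon^{-1}$ up to logarithms, by Theorem 3.2 and Remark 2.2(iv). We have not shown that the upper bounds of this section extend to general $B$ or to a tolerance sequence fixed in advance.

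## References

[1] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97:465–473, 1986.

[2] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8:141–148, 1988.

[3] L. Bello, W. La Cruz, and M. Raydan. *Residual algorithm for large-scale positive definite generalized eigenvalue problems.* Technical Report RT 2008-08, Universidad Central de Venezuela, 2008.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

[6] G. N. Grapiglia and E. W. Sachs. On the worst-case evaluation complexity of non-monotone line search algorithms. *Comput. Optim. Appl.*, 68:555–577, 2017.

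[7] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[8] J. Kuczyński. On the optimal solution of large eigenpair problems. *J. Complexity*, 2:131–162, 1986.

[9] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13:1094–1122, 1992.

[10] W. La Cruz, J. M. Martínez, and M. Raydan. Spectral residual method without gradient information for solving large-scale nonlinear systems of equations. *Math. Comp.*, 75:1429–1448, 2006.

[11] W. La Cruz and M. Raydan. Nonmonotone spectral methods for large-scale nonlinear systems. *Optim. Methods Softw.*, 18:583–599, 2003.

[12] Y. Liu, Z. Zeng, and J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

[13] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

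[14] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[15] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32:243–255, 1953.
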